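# Convex modifications of function estimators that are stable in all $L^p$-norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The increasing rearrangement makes any function estimator monotone and is a contraction in every $L^p$-norm. We show that convexity can be imposed with the same stability, up to a constant, in every dimension. On any bounded convex domain in $\mathbb R^d$ we construct one map that takes integrable functions to convex functions, leaves convex functions unchanged, and is Lipschitz in $L^p$ for all $1\le p\le\infty$, with a constant that depends only on $d$. Monotonicity or a bound on the gradient can be imposed together with convexity. The modified estimator inherits all $L^p$ and uniform rates of the original one. If the target function is not convex, it converges at these rates to the modification of the target. The map is given by an explicit variational formula, but no efficient algorithm is claimed. We also show that such a map cannot in general preserve order, that the constant has to grow with $d$, and that there is no analogue for unimodality.

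MSC 2020: 62G05, 52A41, 41A29
KEYWORDS: convexity, function estimator, Lipschitz retraction, rearrangement, uniform convergence

## 1 Introduction

A convenient way to estimate a function $g$ of known shape is to compute an unconstrained estimator $\hat g$ and to correct its shape afterwards. For increasing functions, Dette, Neumeyer and Pilz (2006) proposed a smoothed rearrangement as the correction. Neumeyer (2007) showed that the rearrangement can be analysed without knowing how $\hat g$ was obtained: a deterministic inequality transfers every rate of uniform convergence from $\hat g$ to its monotone version. In fact the increasing rearrangement $f\mapsto f_I$ satisfies
$$\|f_I-\tilde f_I\|_p\le\|f-\tilde f\|_p\qquad\text{for all } f,\tilde f \text{ and all } 1\le p\le\infty. \tag{1.1}$$
This goes back to Lorentz (1953). Its statistical consequences and a multivariate version were developed by Chernozhukov, Fernández-Val and Galichon (2009). For limit theory see Anevski and Fougères (2019) and Dette, Kroll and Volgushev (2026), and for the corresponding property of isotonic regression see Yang and Barber (2019). Because of (1.1), the user need not decide on a loss function before correcting the estimator. Moreover, neither $f$ nor $\tilde f$ has to be monotone, so the correction remains stable when the shape assumption is wrong.

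For convexity the available results are tied to particular estimators or particular norms. Birke and Dette (2007) monotonize the derivative of a univariate kernel estimator. The least squares projection (Mammen, Marron, Turlach and Wand, 2001) is a contraction in $L^2$, and Wang and Shen (2013) proved a Lipschitz bound in the maximum norm for univariate convex least squares splines. In any dimension the greatest convex minorant preserves uniform rates (Aguilera, Forzani and Morin, 2011). The work closest to ours is that of Chen, Chernozhukov, Fernández-Val, Kostyshak and Luo (2021), who study shape-enforcing operators for generic estimators. Their operators for range and monotonicity constraints are contractions for every $p$, whereas those for convexity and monotone convexity are shown to be contractions only for $p=\infty$.

This note answers the question whether convexity has an analogue of (1.1). We construct a map $\Gamma$ onto the convex functions on a bounded convex domain in $\mathbb R^d$ that fixes every convex function and satisfies
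$$\|\Gamma f-\Gamma\tilde f\|_p\le C_d\,\|f-\tilde f\|_p\qquad\text{for all } f,\tilde f\in L^1 \text{ and all } 1\le p\le\infty. \tag{1.2}$$
For $d\ge2$ we know of no earlier map with this property for even one exponent other than $2$ and $\infty$, or for these two exponents together. Existence does not follow from general principles. For $1<p<\infty$, $p\ne2$, there are closed convex subsets of $L^p$ that are not Lipschitz retracts, namely the uncomplemented subspaces (Lindenstrauss, 1964).

The construction combines several known ideas. The defining formula is modelled on McShane's (1934) extension of Lipschitz functions. The local smoothing level is selected by tests on all coarser scales, in the spirit of Lepski (1990). The tests average over projections of Macbeath regions (Macbeath, 1952; Ewald, Larman and Rogers, 1970), and these regions are compared in the asymmetric metric of Funk (1929).

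The map $\Gamma$ is defined in Section 2. Section 3 states the main result, its limits and some applications. All proofs are given in Section 4.

## 2 Convex modifications of function estimators

Let $\Omega\subset\mathbb R^d$ be nonempty, bounded, open and convex. All norms refer to Lebesgue measure on $\Omega$. We write $|Q|$ for the volume of a set $Q$ and $\operatorname{av}_Q$ for the mean value over $Q$.

Fix a nonempty closed convex set $\Xi\subset\mathbb R^d$. Let $\mathcal K$ be the class of integrable convex functions on $\Omega$ all of whose subgradients lie in $\Xi$, and let $\mathcal K_b$ be the class of its bounded members. The choices $\Xi=\mathbb R^d$, $\Xi=[0,\infty)^d$ and $\Xi=\{|\xi|\le L\}$ give the convex, the increasing convex and the $L$-Lipschitz convex functions. For convex $g$, the condition on the subgradients is equivalent to $g(x)-g(y)\le\sup_{\xi\in\Xi}\xi\cdot(x-y)$ for all $x,y\in\Omega$. It is therefore preserved by suprema and by pointwise limits.

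The greatest convex minorant of $f$ is obtained by applying the Legendre transform twice. The first transform is sensitive to the values of $f$ on very small sets, and we replace it by a version that uses only local averages. The sets over which we average are adapted to a candidate function $g\in\mathcal K_b$. Put
$$g^*(\xi)=\sup_{x\in\Omega}\{\xi\cdot x-g(x)\},\qquad A_g=\{(y,s):y\in\Omega,\ s>g(y)\}.$$
The *gap function* of a point $P=(y,s)\in\mathbb R^{d+1}$ is
$$t_{g,P}(\xi)=s-\xi\cdot y+g^*(\xi),\qquad \xi\in\mathbb R^d .$$
It is the signed vertical distance from $P$ to the highest plane of slope $\xi$ below $g$, and it is affine in $P$. Inequalities between functions of the slope are meant to hold on all of $\mathbb R^d$ unless stated otherwise. For $y\in\Omega$ the *height* of $P$ is
$$H_g(P)=s-g(y)=\min_\xi t_{g,P}(\xi). \tag{2.1}$$
The minimum is attained at the subgradients of $g$ at $y$, and hence in $\Xi$.

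For $P=(y,s)\in A_g$ let
$$M_g(P)=\{z:\ y\pm z\in\Omega,\ g(y+z)+g(y-z)<2s\},\qquad Q_g(P)=y+\tfrac12M_g(P).$$
The set $M_g(P)$ is open, convex and symmetric. It is the projection to $\mathbb R^d$ of the Macbeath region $(A_g-P)\cap(P-A_g)$. We call $Q_g(P)$ the *cell* of $P$. For $g(x)=|x|^2$, away from the boundary, it is a ball of radius $\frac12H_g(P)^{1/2}$. In general it is elongated in the directions in which $g$ is nearly affine.

For a slope $\xi$ and $h>0$ define the *cap*
$$C_g(\xi,h)=\{W\in A_g:\ t_{g,W}(\xi)<h\}.$$
It is a nonempty bounded open convex set. Let $\gamma=1/(4d)$. We call $P\in A_g$ a *test point* for $(g,\xi,h)$ if
$$H_g(P)\ge h\qquad\text{and}\qquad t_{g,W}\le\Big(\frac{H_g(P)}h\Big)^{\gamma}\,t_{g,P}\quad\text{for all }W\in C_g(\xi,h). \tag{2.2}$$

Now let $f\in L^\infty(\Omega)$. We call $h$ *admissible* for $(g,\xi)$ if
$$\operatorname{av}_{Q_g(P)}|f-g|\le\sqrt{h\,H_g(P)}\qquad\text{for every test point $P$ for }(g,\xi,h). \tag{2.3}$$
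Let $h_g(\xi)$ be the infimum of the admissible $h$. Increasing $h$ removes test points and relaxes (2.3), so every $h>h_g(\xi)$ is admissible. Also $h_g(\xi)\le\|f-g\|_\infty$. The number $h_g(\xi)$ measures how accurately $g$ describes $f$ near the place where $g$ has slope $\xi$.

Finally we define
$$v(\xi)=\sup_{g\in\mathcal K_b}\{g^*(\xi)-K\,h_g(\xi)\},\qquad \Gamma f(x)=\sup_{\xi\in\Xi}\{\xi\cdot x-v(\xi)\}. \tag{2.4}$$
Here $K=2K_0$, where $K_0$ is the constant of Proposition 4.2 and depends only on $d$. For an estimator $\hat g$ we call $\hat g_C=\Gamma\hat g$ its *convex modification*. No bandwidth has to be chosen, and nothing has to be known about the accuracy of $\hat g$.

## 3 Main results and applications

**Theorem 3.1** *Let $\Omega$ and $\Xi$ be as in Section 2.*

**(a)** *The map $\Gamma$ takes $L^\infty(\Omega)$ into $\mathcal K_b$, and $\Gamma g=g$ for all $g\in\mathcal K_b$.*

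**(b)** *It has a unique continuous extension $\Gamma:L^1(\Omega)\to\mathcal K$, and $\Gamma g=g$ for all $g\in\mathcal K$. There is a constant $C_d$, depending only on $d$, such that for all $f,\tilde f\in L^1(\Omega)$*
$$\|\Gamma f-\Gamma\tilde f\|_p\le C_d\|f-\tilde f\|_p,\qquad 1\le p\le\infty .$$
*More generally, for every convex function $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(0)=0$,*
$$\int_\Omega\Psi\big(|\Gamma f-\Gamma\tilde f|/C_d\big)\le\int_\Omega\Psi\big(|f-\tilde f|\big).$$

The constant produced by our proof is large, and we have not tried to optimize it. In contrast to $\Gamma$, the rearrangement has constant one and preserves order. The next theorem shows that neither property can be retained, even if one of the two functions is required to be convex. It also shows that Theorem 3.1 has no counterpart for the weaker constraint of convex level sets (cf. Polonik, 1995), already in one dimension.

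**Theorem 3.2** *Let $R$ map $L^\infty(\Omega)$ into a class $\mathcal G$ of functions, and consider the property*
$$\|Rf-g\|_p\le C\|f-g\|_p\qquad\text{for all } f\in L^\infty(\Omega)\text{ and all bounded } g\in\mathcal G. \tag{3.1}$$

**(a)** *Let $\mathcal G$ be the class of convex functions on $(0,1)^d$. If $f\le\tilde f$ implies $Rf\le R\tilde f$, then (3.1) fails for every $p<\infty$ and every $C$.*

**(b)** *Let $\mathcal G$ be the class of convex functions on a $d$-dimensional simplex, with $d$ sufficiently large. If (3.1) holds for $p=1$ and $p=\infty$, then $C\ge d/(4\log d)$.*

**(c)** *Let $\mathcal G$ be the class of unimodal (quasi-concave) functions on $(0,1)$. Then (3.1) cannot hold for two different exponents in $[1,\infty]$, whatever the value of $C$.*

Order preservation is one of the axioms for a shape-enforcing operator in Chen et al. (2021). By part (a), their restriction to $p=\infty$ for convexity is thus unavoidable under these axioms.

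We turn to applications. Theorem 3.1 is deterministic, so it applies to any integrable estimator and any sampling scheme. If $g\in\mathcal K$, then
$$\|\hat g_C-g\|_p\le C_d\|\hat g-g\|_p\qquad\text{for all }1\le p\le\infty .$$
Every rate $\|\hat g-g\|_p=O(r_{n,p})$, whether almost sure, in probability or in mean, therefore carries over to the single estimator $\hat g_C$. The function $g$ may have kinks and flat parts, and the bound holds up to the boundary of $\Omega$. The rates may depend on $p$, as they do for wavelet estimators of functions of inhomogeneous smoothness.

Now suppose that $g$ is integrable but not convex. We still have $\|\hat g_C-\Gamma g\|_p=O(r_{n,p})$. The limit $\Gamma g$ is a nearly best approximation of $g$ in all norms at once, because the triangle inequality gives
$$\|\Gamma g-g\|_p\le(1+C_d)\inf_{k\in\mathcal K}\|k-g\|_p,\qquad 1\le p\le\infty .$$

Bounds on the sensitivity of $\hat g$ to the data are inherited as well. Consider a density estimator based on $n$ observations, a kernel $\kappa$ and a bandwidth $a$. Replacing one observation changes it by at most $2\|\kappa\|_{L^p(\mathbb R^d)}/(na^{d(1-1/p)})$ in $L^p$. Its convex modification then changes by at most $C_d$ times this amount, for every sample and every $p$.

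Finally, the rearrangement preserves integrals. If this is desired here, one can use $\Gamma f+\operatorname{av}_\Omega(f-\Gamma f)$. This map also takes values in $\mathcal K$ and fixes $\mathcal K$, and it satisfies (1.2) with constant $2C_d+1$.

## 4 Proofs

Throughout, $c$ denotes positive constants that depend only on $d$ and may change from one occurrence to the next.

### 4.1 Proof of Theorem 3.1 (a).

We begin with three facts from convex geometry.

**Proposition 4.1** *Let $g,\tilde g\in\mathcal K_b$, $P=(y,s)\in A_g$ and $\tilde P=(\tilde y,\tilde s)\in A_{\tilde g}$.*

**(a)** *If $t_{g,P}\le\lambda\,t_{\tilde g,\tilde P}$ with $\lambda\ge1$, then $A_g-P\subset\lambda(A_{\tilde g}-\tilde P)$ and $M_g(P)\subset\lambda M_{\tilde g}(\tilde P)$. If in addition $g=\tilde g$, then $y-\tilde y\in\lambda M_g(\tilde P)$.*

**(b)** *Let $B$ be the centroid of $C_g(\xi,h)$ and let $c_1=2(d+2)$. Then*
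$$t_{g,P}\le c_1\max\{1,t_{g,P}(\xi)/h\}\;t_{g,B}\qquad\text{and}\qquad H_g(B)\ge h/c_1 .$$

**(c)** *Let $z\in Q_g(P)$ and $\rho(\eta)=g(z)-\eta\cdot z+g^*(\eta)$. Then $\frac13t_{g,P}\le\rho+H_g(P)\le3t_{g,P}$.*

**Proof of Proposition 4.1.** (a) We have
$$t_{g,P}(\xi)=\sup_{W\in A_g}(\xi,-1)\cdot(W-P). \tag{4.1}$$
By the biconjugation theorem (Rockafellar, 1970, Theorem 12.2), the closure of $A_{\tilde g}$ is $\{W:t_{\tilde g,W}\ge0\}$. Hence the open set $A_g-P$ lies in the closure of the open convex set $\lambda(A_{\tilde g}-\tilde P)$, and so in that set itself. Intersecting each set with its reflection and projecting gives the second inclusion. If $g=\tilde g$, then $P-\tilde P\in A_g-\tilde P$ and $\tilde P-P\in A_g-P$. Both vectors therefore lie in $\lambda(A_g-\tilde P)$, which gives the last claim.

(b) By Minkowski's centroid inequality, a nonnegative affine function on a convex body in $\mathbb R^{d+1}$ is at most $d+2$ times its value at the centroid. Thus $t_{g,W}\le(d+2)t_{g,B}$ for all $W$ in the cap. The cap contains points of height arbitrarily close to $h$, so (2.1) gives the bound for $H_g(B)$.

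Choose $W_0\in C_g(\xi,h/2)$ and put $\theta=\min\{1,h/(2t_{g,P}(\xi))\}$. Then $W=(1-\theta)W_0+\theta P$ lies in $C_g(\xi,h)$. Hence $\theta\,t_{g,P}\le t_{g,W}\le(d+2)t_{g,B}$.

(c) Since $2(z-y)\in M_g(P)$, there is a point $Z=(z,r)$ with $P\pm2(Z-P)\in A_g$. The gap functions of these two points are positive, so $\frac12t_{g,P}\le t_{g,Z}\le\frac32t_{g,P}$. In particular $\frac12H_g(P)\le H_g(Z)\le\frac32H_g(P)$. The claim follows because $t_{g,Z}=\rho+H_g(Z)$. □

The next proposition is the key step. It says that two candidates that pass their own tests must nearly agree, although their cells may a priori have very different shapes.

**Proposition 4.2** *There is a constant $K_0$, depending only on $d$, such that for all $f\in L^\infty(\Omega)$, $g_1,g_2\in\mathcal K_b$ and $\xi\in\mathbb R^d$*
$$|g_1^*(\xi)-g_2^*(\xi)|\le K_0\max\{h_{g_1}(\xi),h_{g_2}(\xi)\}.$$

**Proof of Proposition 4.2.** We write the subscript $l$ in place of $g_l$. Let $h$ be admissible for both $(g_1,\xi)$ and $(g_2,\xi)$. The function $D=|g_1^*-g_2^*|$ is bounded by $\|g_1-g_2\|_\infty$. We have to show that $D(\xi)\le ch$, and may assume that $D(\xi)>h$.

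For $y\in\Omega$ define
$$\varphi(y)=\sup_{\eta\in\mathbb R^d}\Big\{\eta\cdot y-\min_lg_l^*(\eta)+D(\eta)\Big\},\qquad P_y=(y,\varphi(y)),\qquad H(y)=\varphi(y)-\max_lg_l(y).$$
Then $0\le H(y)\le\sup D$. Every point $P$ on or above the graph of $\varphi$ satisfies
$$D\le\min_lt_{l,P},\qquad\text{and hence}\qquad t_{1,P}\le2t_{2,P},\quad t_{2,P}\le2t_{1,P}. \tag{4.2}$$
In particular both heights $H_l(P_y)$ lie in $[H(y),2H(y)]$.

If $H(y)>0$, let $\Lambda(y)\in[1,\infty]$ be the smallest number such that $t_{l,W}\le\Lambda(y)\,t_{l,P_y}$ for $l=1,2$ and all $W\in C_l(\xi,h)$. Put
$$\Theta=\sup_{y:\,H(y)>0}H(y)\,\Lambda(y)^{-1/\gamma}.$$
This number is finite. We show that $D(\xi)\le c\,\Theta$ and that $\Theta\le ch$.

*Step 1: $D(\xi)\le c\,\Theta$.* Let $m=\inf_yt_{1,P_y}(\xi)$. By (4.2), $m\ge D(\xi)>h$. Let $B=(y,s)$ be the centroid of $C_1(\xi,m)$. Since $t_{1,B}(\xi)<m$, the point $B$ lies below $P_y$. Proposition 4.1 (b) therefore gives $H(y)\ge m/(2c_1)$ and
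$$t_{1,W}\le2c_1\,t_{1,P_y}\qquad\text{for all } W\in A_1 \text{ with } t_{1,W}(\xi)\le2m. \tag{4.3}$$
This covers all $W\in C_1(\xi,h)$.

Now let $W\in C_2(\xi,h)$. Then $t_{1,W}(\xi)\le h+D(\xi)\le2m$. Choose a point $P_0$ strictly above the graph of $\varphi$ with $t_{1,P_0}(\xi)=2m$. By (4.2) and Proposition 4.1 (a), the midpoint $W'=\frac12(W+P_0)$ lies in $A_1$, and so (4.3) applies to it. Using (4.2) at $P_y$ we obtain
$$t_{2,W}\le t_{1,W}+D\le2t_{1,W'}+D\le c\,t_{2,P_y}.$$
Thus $\Lambda(y)\le c$, and $\Theta\ge m/c\ge D(\xi)/c$.

*Step 2: a point at which $g_1$ and $g_2$ differ.* Choose $y$ with $H(y)\Lambda(y)^{-1/\gamma}\ge\Theta/2$, and write $P=P_y$, $H=H(y)$ and $\Lambda=\Lambda(y)$. By the definition of $\varphi$, the infimum of $\min_lt_{l,P}-D$ is zero, whereas $\min_lt_{l,P}\ge H>0$. Hence there are a slope $\eta$ and a labelling $\{j,k\}=\{1,2\}$ such that $t_{j,P}(\eta)>\frac32t_{k,P}(\eta)$. By (4.1) some $W\in A_j$ satisfies $(\eta,-1)\cdot(W-P)>\frac32t_{k,P}(\eta)$.

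Let $P'=(y',s')=\frac13P+\frac23W$. Then $t_{k,P'}(\eta)<0$ and $t_{j,P'}\ge\frac13t_{j,P}$. By (2.1),
$$g_j(y')+H/3\le s'<g_k(y')\le\varphi(y'). \tag{4.4}$$
So $P_{y'}$ lies above $P'$. Together with (4.2) this gives
$$t_{j,P_{y'}}\ge\tfrac13t_{j,P},\qquad t_{k,P_{y'}}\ge\tfrac16t_{j,P}\ge\tfrac1{12}t_{k,P}.$$
Consequently $\Lambda(y')\le12\Lambda$, and $H'=H(y')$ satisfies
$$H/6\le H'\le\Theta\,\Lambda(y')^{1/\gamma}\le2\cdot12^{1/\gamma}H. \tag{4.5}$$

*Step 3: $\Theta\le ch$.* We may assume that $\Theta\ge12^{1+1/\gamma}h$. Then $H'\ge\Theta\Lambda^{1/\gamma}/12\ge h\,\Lambda(y')^{1/\gamma}$. Hence $P_{y'}$ is a test point for both $(g_1,\xi,h)$ and $(g_2,\xi,h)$, and
$$\operatorname{av}_{Q_l(P_{y'})}|f-g_l|\le\sqrt{2hH'},\qquad l=1,2.$$
Let $\theta=12^{-1/\gamma}/24$ and $S=y'+\theta M_j(P_{y'})$. By (4.2) and Proposition 4.1 (a), each of the sets $M_1(P_{y'})$ and $M_2(P_{y'})$ is contained in twice the other. So $S$ lies in both cells and occupies at least the fraction $\theta^d$ of each.

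Since $S$ is symmetric about $y'$, convexity gives $\operatorname{av}_Sg_k\ge g_k(y')$ and $\operatorname{av}_Sg_j\le g_j(y')+2\theta H'$. By (4.4) and (4.5),
$$H/6\le H/3-2\theta H'\le\operatorname{av}_S(g_k-g_j)\le2\theta^{-d}\sqrt{2hH'}\le c\sqrt{hH}.$$
Therefore $\Theta\le2H\le ch$. □

**Proof of Theorem 3.1 (a).** Since $K=2K_0$, Proposition 4.2 gives
$$g^*-Kh_g\le\tilde g^*+K_0h_{\tilde g}-K_0h_g\qquad\text{for all } g,\tilde g\in\mathcal K_b. \tag{4.6}$$
Together with the definition of $v$ this yields
$$|v-g^*|\le Kh_g\qquad\text{for all } g\in\mathcal K_b. \tag{4.7}$$
By (2.1), $g(x)=\sup_{\xi\in\Xi}\{\xi\cdot x-g^*(\xi)\}$. Hence $\|\Gamma f-g\|_\infty\le K\|f-g\|_\infty$. It follows that $\Gamma f$ is bounded, so that it belongs to $\mathcal K_b$, and that $\Gamma g=g$. □

### 4.2 Proof of Theorem 3.1 (b).

We first work with a truncated version of $\Gamma$. Fix $\varepsilon>0$ and, until further notice, call $h$ admissible only if (2.3) holds and $h\ge\varepsilon$. This replaces $h_g$ by $\max\{h_g,\varepsilon\}$, and it changes $v$ and $\Gamma f$ by at most $K\varepsilon$. Proposition 4.2, (4.6) and (4.7) remain valid.

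Let $f\in L^\infty(\Omega)$ and $u=\Gamma f$. For $x\in\Omega$ put
$$\sigma_x(\eta)=u(x)-\eta\cdot x+v(\eta),\qquad\text{so that}\qquad\inf_{\eta\in\Xi}\sigma_x(\eta)=0 .$$
The functions $\sigma_x$ do not depend on a candidate $g$. We use them to compare cells that belong to different candidates. Let $\beta=\gamma/(1+\gamma)$.

**Proposition 4.3** *Let $h$ be admissible for $(g,\xi)$, and let $P=(y,s)$ be a test point for $(g,\xi,h)$ with height $H$.*

**(a)** *We have $h_g\le c\,H^\beta\,t_{g,P}^{\,1-\beta}$.*

**(b)** *If $z\in Q_g(P)$, then $\sigma_z\le c\,t_{g,P}$ and $t_{g,P}\le6\sigma_z+cH$.*

**(c)** *If $x\in\Omega$ and $\sigma_x(\xi)\le2Kh$, then $\sigma_x\le c(H/h)^\gamma t_{g,P}$ and $x-y\in c(H/h)^\gamma M_g(P)$.*

**Proof of Proposition 4.3.** We omit the subscript $g$ from the gap functions.

(a) Fix $\eta$, and put $T=t_P(\eta)$ and $b=H^\beta T^{1-\beta}$. Then $H\le b\le T$ and $T/b=(b/H)^\gamma$. Let $B$ be the centroid of $C_g(\eta,b)$ and let $b'=c_1^{1/\gamma}b$. By (2.2) and Proposition 4.1 (b), every $W\in C_g(\xi,h)$ satisfies
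$$t_W\le(H/h)^\gamma\,t_P\le(H/h)^\gamma\,c_1(b/H)^\gamma\,t_B=(b'/h)^\gamma\,t_B .$$
Let $P'$ be a test point for $(g,\eta,b')$ with height $H'$. Since $B\in C_g(\eta,b')$, we have $t_B\le(H'/b')^\gamma t_{P'}$, and hence $t_W\le(H'/h)^\gamma t_{P'}$. So $P'$ is also a test point for $(g,\xi,h)$. As $b'\ge h$, it follows that $b'$ is admissible for $(g,\eta)$.

(b) Let $\rho$ be as in Proposition 4.1 (c). By (4.7), part (a) and Young's inequality,
$$|v-g^*|\le cH^\beta(\rho+H)^{1-\beta}\le\tfrac12\rho+cH .$$
We have $u(z)-g(z)=\sup_\Xi(g^*-v-\rho)$, and the nonnegative function $\rho$ vanishes at some point of $\Xi$. Hence $|u(z)-g(z)|\le cH$. It follows that $|\sigma_z-\rho|\le\frac12\rho+cH$. Both claims now follow from Proposition 4.1 (c).

(c) Let $B$ be the centroid of $C_g(\xi,h)$. Raise it vertically by $c_1^{1/\gamma}h$ to obtain a point $B'$. By Proposition 4.1 (b), $B'$ is a test point for $(g,\xi,h)$ and $t_{B'}\le c\,t_B$. Part (a), applied to $B'$, and (4.7) give a constant $c_2=c_2(d)$ such that
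$$|v-g^*|\le c_2\,t_B .$$
For $X=(x,u(x))$ we therefore have $|t_X-\sigma_x|\le c_2t_B$. Define
$$W=\frac{X+(c_2+1)B}{c_2+2}.$$
This point lies over $\Omega$. On $\Xi$ we have $\sigma_x\ge0$ and hence $t_W>0$, so $W\in A_g$ by (2.1). Moreover $t_W(\xi)\le ch$, because $\sigma_x(\xi)\le 2Kh$ and $t_B(\xi)<h$. Proposition 4.1 (b) and (2.2) now give
$$t_W\le c\,t_B\qquad\text{and}\qquad t_B\le(H/h)^\gamma t_P .$$
The first claim follows from $\sigma_x\le(c_2+2)t_W+c_2t_B$. By Proposition 4.1 (a), the projections of $W$ and $B$ to $\mathbb R^d$ lie in $y+c(H/h)^\gamma M_g(P)$. Since $X=(c_2+2)W-(c_2+1)B$, the second claim follows. □

Now let $\tilde f\in L^\infty(\Omega)$ be a second function, with associated objects $\tilde h_g$, $\tilde v$ and $\tilde u=\Gamma\tilde f$, and put $e=|f-\tilde f|$. Any change in $v$ is accounted for by the mean of $e$ over a single cell.

**Proposition 4.4** *Suppose that $\delta=v(\xi)-\tilde v(\xi)>0$. Then there are $g\in\mathcal K_b$, a number $b$ that is admissible for $(g,\xi)$ with respect to $f$, and a test point $P$ for $(g,\xi,b)$ with height $H$, such that*
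$$\delta\le2Kb\qquad\text{and}\qquad\delta\le8K\,(b/H)^{1/2}\operatorname{av}_{Q_g(P)}e. \tag{4.8}$$
*If $\|e\|_\infty\le\varepsilon$, then in addition*
$$b\le8\,h_{g_0}(\xi)\qquad\text{for every } g_0\in\mathcal K_b. \tag{4.9}$$

**Proof of Proposition 4.4.** Choose $g$ with
$$g^*(\xi)-Kh_g(\xi)>v(\xi)-\min\{\delta/2,K_0\varepsilon\}.$$
Put $a=h_g(\xi)+\delta/(4K)$ and $b=h_g(\xi)+\delta/(2K)$. Both numbers are admissible with respect to $f$, and $\delta\le2Kb$.

Since $g^*(\xi)-K\tilde h_g(\xi)\le v(\xi)-\delta$, we have $\varepsilon\le b<\tilde h_g(\xi)$. So there is a test point $P$ for $(g,\xi,b)$, with cell $Q$ and height $H$, such that $\operatorname{av}_Q|\tilde f-g|>\sqrt{bH}$. It is also a test point for $(g,\xi,a)$, so $\operatorname{av}_Q|f-g|\le\sqrt{aH}$. Thus
$$\operatorname{av}_Qe\ge(\sqrt b-\sqrt a)\sqrt H\ge\tfrac12(b-a)(H/b)^{1/2},$$
which proves (4.8).

By the choice of $g$ and by (4.6), we have at the slope $\xi$
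$$g_0^*-Kh_{g_0}\le v<g_0^*+K_0h_{g_0}-K_0h_g+K_0\varepsilon .$$
Hence $h_g(\xi)\le3h_{g_0}(\xi)+\varepsilon$. If $\|e\|_\infty\le\varepsilon$, then $\delta/(2K)\le4\varepsilon$ by (4.8). Since $h_{g_0}\ge\varepsilon$, we obtain (4.9). □

As $b\le H$, inequality (4.8) and symmetry give $|v-\tilde v|\le8K\|e\|_\infty$. Therefore
$$\|u-\tilde u\|_\infty\le8K\|e\|_\infty . \tag{4.10}$$
For the $L^1$-bound we have to control how often a given point is used by the cells in (4.8).

**Proposition 4.5** *If $\|e\|_\infty\le\varepsilon$, then $\|u-\tilde u\|_1\le c\|e\|_1$.*

**Proof of Proposition 4.5.** By symmetry it suffices to integrate $\tilde u-u$ over the open set $U=\{\tilde u>u\}$. This set is covered by the open sets
$$\big\{x\in U:\ \xi\cdot x-\tilde v(\xi)>\tfrac12(u(x)+\tilde u(x))\big\},\qquad\xi\in\Xi .$$
A countable subcover yields a measurable map $x\mapsto\xi_x\in\Xi$ with countably many values such that
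$$\sigma_x(\xi_x)+\tfrac12(\tilde u(x)-u(x))<v(\xi_x)-\tilde v(\xi_x).$$
We apply Proposition 4.4 once to each of these slopes. Denote the resulting objects by $g_x,b_x,P_x,H_x$, and write $M_x=M_{g_x}(P_x)$, $Q_x=Q_{g_x}(P_x)$ and $t_x=t_{g_x,P_x}$. Since $\sigma_x(\xi_x)\ge0$, (4.8) gives
$$\sigma_x(\xi_x)\le2Kb_x,\qquad\tilde u(x)-u(x)\le16K(b_x/H_x)^{1/2}\operatorname{av}_{Q_x}e. \tag{4.11}$$
By Fubini's theorem it is enough to show, for every $z\in\Omega$, that
$$I(z)=\int_E\frac{(b_x/H_x)^{1/2}}{|Q_x|}\,dx\le c,\qquad\text{where } E=\{x\in U:z\in Q_x\}.$$

Fix $z$ with $E\ne\emptyset$ and let $H_*=\inf_{x\in E}H_x\ge\varepsilon$. For integers $i,k\ge0$ put $a_k=2^kH_*$ and
$$E_{ik}=\{x\in E:\ 2^i\le H_x/b_x<2^{i+1},\ a_k\le H_x<2a_k\}.$$
These sets partition $E$. Consider one that is nonempty.

*Step 1: the cells are comparable.* For $x,x'\in E_{ik}$, Proposition 4.3 (b) gives $t_x\le6\sigma_z+ca_k\le c\,t_{x'}$. Hence $M_x\subset cM_{x'}$ by Proposition 4.1 (a). Let $M$ be one of these sets. By (4.11), Proposition 4.3 (c) applies to $x$. For all $x\in E_{ik}$ we thus obtain
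$$|Q_x|\ge|M|/c,\qquad x\in z+c\,2^{\gamma i}M,\qquad\sigma_x\le c\,2^{\gamma i}(\sigma_z+a_k)\ \text{ on }\Xi. \tag{4.12}$$

*Step 2: the slopes are steep when $k$ is large.* Choose $x_0\in E$ with $H_{x_0}<2H_*$. Apply (4.9) with $g_0=g_{x_0}$, and then Proposition 4.3 (a) and (b) to the point $P_{x_0}$. For $x\in E_{ik}$ this gives
$$2^{-i-1}a_k\le b_x\le cH_*^\beta\big(\sigma_z(\xi_x)+a_k\big)^{1-\beta}\le c\,2^{-\beta k}\big(\sigma_z(\xi_x)+a_k\big). \tag{4.13}$$

*Step 3: $E_{ik}$ is thin along rays from $z$.* Let $x,x'\in E_{ik}$ with $x=\theta z+(1-\theta)x'$ for some $\theta\in[0,1]$. The quantity
$$J=\theta\sigma_z(\eta)+(1-\theta)\sigma_{x'}(\eta)-\sigma_x(\eta)=\theta u(z)+(1-\theta)u(x')-u(x)$$
does not depend on $\eta$. Choosing $\eta\in\Xi$ with $\sigma_z(\eta)\le a_k$ and using (4.12), we find $J\le c\,2^{\gamma i}a_k$. Choosing $\eta=\xi_x$ and using (4.11), we then find
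$$\theta\,\sigma_z(\xi_x)\le J+2Kb_x\le c\,2^{\gamma i}a_k .$$
Comparison with (4.13) shows that $\theta\le c\,\theta_{ik}$, where $\theta_{ik}=2^{(1+\gamma)i-\beta k}$.

On each ray from $z$, the distances from $z$ to the points of $E_{ik}$ therefore lie in an interval $[(1-c\,\theta_{ik})r,\,r]$, where $r$ is their supremum. Integration in polar coordinates and (4.12) give
$$|E_{ik}|\le c\min\{1,\theta_{ik}\}\,2^{\gamma di}|M|\le c\,\theta_{ik}^{1/10}\,2^{i/4}|M| .$$
Since $\gamma\le1/4$, we have $\theta_{ik}^{1/10}\le2^{i/8-\beta k/10}$. Hence
$$I(z)\le c\sum_{i,k\ge0}2^{-i/2}\,2^{i/4}\,2^{i/8-\beta k/10}\le c.\qquad\square$$

**Proof of Theorem 3.1 (b).** Let $f$ and $\tilde f$ be arbitrary bounded functions. Divide the segment between them into equal steps of supremum norm at most $\varepsilon$, and apply Proposition 4.5 to each step. This gives $\|u-\tilde u\|_1\le c\|f-\tilde f\|_1$. The constants here and in (4.10) do not depend on $\varepsilon$. Letting $\varepsilon\to0$, we find that the untruncated map $\Gamma$ is Lipschitz on $L^\infty(\Omega)$ with respect to both $\|\cdot\|_1$ and $\|\cdot\|_\infty$, with a constant $C_d$.

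The remaining inequalities follow by the classical truncation argument for Lipschitz operators (cf. Orlicz, 1954). For $\lambda\ge0$ let $f_\lambda=f+\max\{-\lambda,\min\{\lambda,\tilde f-f\}\}$. Then
$$\|\Gamma f_\lambda-\Gamma f\|_\infty\le C_d\lambda\qquad\text{and}\qquad\|\Gamma\tilde f-\Gamma f_\lambda\|_1\le C_d\int_\Omega(|f-\tilde f|-\lambda)_+ .$$
Consequently
$$\int_\Omega\big(|\Gamma f-\Gamma\tilde f|/C_d-\lambda\big)_+\le\int_\Omega\big(|f-\tilde f|-\lambda\big)_+ . \tag{4.14}$$

By density, $\Gamma$ has a unique continuous extension to $L^1(\Omega)$, and (4.14) passes to the limit. The class $\mathcal K$ is closed in $L^1$, because convex functions that converge almost everywhere to a finite limit converge locally uniformly (Rockafellar, 1970, Theorem 10.8). So the extension takes values in $\mathcal K$. Every $g\in\mathcal K$ is the $L^1$-limit of an increasing sequence of maxima of finitely many of its supporting affine functions. These maxima belong to $\mathcal K_b$, and hence $\Gamma g=g$.

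Finally, every $\Psi$ as in the theorem has the form $\Psi(t)=\int(t-\lambda)_+\,\mu(d\lambda)$ for a measure $\mu$ on $[0,\infty)$. Integrating (4.14) with respect to $\mu$ proves the inequality for $\Psi$, and in particular for $\Psi(t)=t^p$. The case $p=\infty$ follows from (4.14) with $\lambda=\|f-\tilde f\|_\infty$. □

### 4.3 Proof of Theorem 3.2 (a).

Suppose that (3.1) holds for some $p<\infty$. Then $R$ fixes all bounded convex functions. Let $g(x)=x_1$ and $f=\min\{g,1-\delta\}$ with $0<\delta<1$. Order preservation gives $Rf\le x_1$ and $Rf\le1-\delta$. By convexity in the first coordinate, $Rf\le(1-\delta)x_1$. Hence
$$\|Rf-g\|_p\ge\delta\,(p+1)^{-1/p}=\delta^{-1/p}\|f-g\|_p ,$$
which contradicts (3.1) for small $\delta$. □

### 4.4 Proof of Theorem 3.2 (b).

We may take $\Omega=\{x:x_j>0,\ \sum_jx_j<1\}$ and normalize its volume to one. Then $g(x)=x_1$ has density $d(1-s)^{d-1}$ on $(0,1)$. Let $\tau=2d^{-1}\log d$ and $f=\min\{g,\tau\}$. Then $\|f\|_\infty\le\tau$ and $\|f-g\|_1=(1-\tau)^{d+1}/(d+1)\le d^{-3}$.

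Suppose that $C<d/(4\log d)$. Applying (3.1) to the convex functions $0$ and $g$ gives $\|Rf\|_\infty\le\frac12$ and $\|Rf-g\|_1\le d^{-2}$. Let $w(s)$ be the expectation of $Rf(s,(1-s)V)$, where $V$ is uniform on the corresponding $(d-1)$-dimensional simplex. Then $w$ is convex, $w\le\frac12$, and
$$\int_0^1|w(s)-s|\,d\,(1-s)^{d-1}\,ds\le d^{-2}.$$
For large $d$ the weight is at least $d/25$ on $(0,3/d)$. So there are $s_1\in(0,1/d)$ and $s_2\in(2/d,3/d)$ with $|w(s_j)-s_j|\le25d^{-2}$. The chord of $w$ between these points has slope at least $1-50/d$. Convexity now gives $w(\frac34)\ge\frac34-O(1/d)$, which is a contradiction for large $d$. □

### 4.5 Proof of Theorem 3.2 (c).

Suppose that (3.1) holds for two exponents $p<q$, and fix $r\in(p,q)$. Let $g_1$ be the indicator of $(0,\frac13)$, let $g_2$ be $\delta^{-1/r}$ times the indicator of $(1-\delta,1)$, and put $f=g_1+g_2$. As $\delta\to0$,
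$$\|Rf-g_1\|_p\le C\delta^{1/p-1/r}\to0,\qquad\|Rf-g_2\|_q\le C,\qquad\|g_2\|_q\to\infty .$$
For small $\delta$, the function $Rf$ therefore exceeds $\frac12$ somewhere in $(0,\frac13)$ and somewhere in $(1-\delta,1)$. Being unimodal, it exceeds $\frac12$ on all of $(\frac13,\frac23)$. This contradicts $\|Rf-g_1\|_p\to0$. □
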